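# A cubic bound for the choice of low rank corrections in weighted least squares preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract**

A factorized matrix $AHA^T$ can be made into a preconditioner for $AGA^T$ by replacing a few old positive diagonal weights $H_{jj}$ with the new weights $G_{jj}$. The bound of Baryamureeba, Steihaug and Zhang selects the extreme ratios $G_{jj}/H_{jj}$, and this choice can be arbitrarily far from the best one. Let $\kappa_q^*$ be the least condition number attainable with $q$ replacements. For rational data and $s\ge2$, we find in polynomial time fewer than $sq$ replacements that give condition number $O(\max\{(\kappa_q^*)^2,(\kappa_q^*)^3/s\})$. With at most $q$ replacements we obtain $O(q^4(\kappa_q^*)^3)$. The constants are absolute but large. Unless P = NP, the first bound is optimal up to an absolute factor.

**Key Words.** Weighted linear least squares, Preconditioners, Low rank corrections, Convex relaxation, Hardness of approximation.

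## 1 Introduction

This paper concerns the choice of the index set in the class of low rank corrected preconditioners of Baryamureeba, Steihaug and Zhang [4]. We keep the class unchanged and give a selection rule whose condition number is bounded in terms of the best one attainable for the given data. With twice as many corrections as the optimum is allowed, the bound is an absolute constant times the cube of the optimum. We also prove that, unless P = NP, no polynomial time rule using a constant multiple of the corrections achieves a smaller exponent. To our knowledge, no guarantee of this kind was previously known for the class.

Section 2 states the problem and recalls the bound of [4]. Section 3 introduces a relaxation, derives the upper bound from it, and gives the algorithm. Section 4 proves the matching lower bounds.

Our notation is as follows. The $j$-th column of $A$ is $A_j$, the $i$-th coordinate vector is $e_i$, and $\mathbf 1$ is the vector of ones. Norms are Euclidean or spectral, and $t_+=\max\{t,0\}$. We write $X\preceq Y$ when $Y-X$ is positive semidefinite. If $X$ has positive eigenvalues $\lambda_i(X)$, then $\kappa(X)=\lambda_{\max}(X)/\lambda_{\min}(X)$. Running times are measured in the bit length of rational input.

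## 2 The Problem

Let $A\in\Re^{m\times n}$ have rank $m$, and let $G$ and $H$ be positive definite diagonal matrices. We wish to solve normal equations with the matrix $AGA^T$ when a factorization of $AHA^T$ is available, as happens in consecutive interior-point iterations. For $\mathcal Q\subseteq\{1,\dots,n\}$, define the diagonal matrix $K$ by

$$K_{jj}=G_{jj}\quad(j\in\mathcal Q),\qquad K_{jj}=H_{jj}\quad(j\notin\mathcal Q).\tag{1}$$

The preconditioner $AKA^T$ differs from $AHA^T$ by a matrix of rank at most $|\mathcal Q|$. Put

$$\kappa(\mathcal Q)=\kappa\big((AKA^T)^{-1}AGA^T\big),\qquad \kappa_r^*=\min_{|\mathcal Q|\le r}\kappa(\mathcal Q).$$

Let $\gamma_1\le\dots\le\gamma_n$ be the ratios $G_{jj}/H_{jj}$, and let $q_1+q_2=q<n$. By [4, Theorem 3.1 and Corollary 3.1], selecting the $q_1$ largest and the $q_2$ smallest ratios gives

$$\kappa(\mathcal Q)\le\frac{\max\{1,\gamma_{n-q_1}\}}{\min\{1,\gamma_{q_2+1}\}}.\tag{2}$$

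This ratio rule also underlies the constraint preconditioner updates of Bellavia et al. [6].

The rule ignores $A$, and the resulting loss is unbounded. Take $m=2$ and $\tau>1$, with the following columns and weights $(G_{jj},H_{jj})$:

- $e_1$ with $(1,1)$, and $e_2$ with $(\tau,1)$;
- $q$ copies of $e_1$ with $q^{-1}(1,\tau^{-2})$, and $q$ copies with $q^{-1}(\tau^{-2},1)$.

Correcting $e_2$ gives $AKA^T=AGA^T$, so $\kappa_1^*=1$. The ratio rule spends all $q$ corrections on copies of $e_1$. One eigenvalue is then $\tau$ and the other is at most $3$, so $\kappa(\mathcal Q)\ge\tau/3$.

We seek a rule for which $\kappa(\mathcal Q)$ is small whenever some small index set has this property.

## 3 A New Choice of the Index Set

### 3.1 The Relaxation

Let $Y=AGA^T$, $\mathcal I=\{j:G_{jj}\ge H_{jj}\}$ and $\mathcal D=\{j:G_{jj}<H_{jj}\}$. With the minimum taken entrywise, set

$$B=Y^{-1/2}A\min(G,H)A^TY^{-1/2},\qquad v_j=|G_{jj}-H_{jj}|^{1/2}\,Y^{-1/2}A_j.$$

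The matrix $B$ is positive definite. For $y\in[0,1]^n$, let

$$S(y)=B+\sum_{j=1}^ny_jv_jv_j^T,\qquad S_0(y)=B+\sum_{j\in\mathcal D}y_jv_jv_j^T.$$

Index sets correspond to vectors $y\in\{0,1\}^n$ through

$$\mathcal Q=\{j\in\mathcal I:y_j=1\}\cup\{j\in\mathcal D:y_j=0\}.\tag{3}$$

For such $y$ we have $S(y)=Y^{-1/2}AKA^TY^{-1/2}$, and hence $\kappa(\mathcal Q)=\kappa(S(y))$.

Fix an integer $q\ge1$. Let $\omega_q$ be the infimum of $u/\ell$ over $y\in[0,1]^n$, $0<\ell\le u$, and nonnegative integers $q_1+q_2=q$, subject to

$$\sum_{j\in\mathcal I}y_j\le q_1,\qquad\sum_{j\in\mathcal D}(1-y_j)\le q_2,\tag{4}$$

$$\ell I\preceq S(y)\preceq uI,\tag{5}$$

$$y_j=0\quad\text{whenever }\|v_j\|^2>u,\tag{6}$$

$$\sum_{i=1}^m\big(\ell-\lambda_i(S_0(y))\big)_+\le q_1\ell.\tag{7}$$

The closest earlier work is that of Kolla, Makarychev, Saberi and Teng [13]. They add $O(q)$ rank-one terms to a fixed matrix. By combining a semidefinite program with a bound from the low eigenvalues of that matrix, they approximate algebraic connectivity with a quadratic loss. Constraint (7) is a convex version of their eigenvalue bound, needed here because $S_0$ depends on the unknowns. Their terms may be reweighted freely and none is subtracted, whereas (1) prescribes every new weight and allows changes of both signs.

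Later work on augmentation [8, 15] adds terms in order to raise the smallest eigenvalue. The unweighted one-sided rounding theorems of [1, 16] need a budget of order $m$, while here $q$ may be much smaller than $m$.

### 3.2 Properties of the Relaxation

We show that $\omega_q$ controls the attainable condition number from both sides. The lower bound comes first.

**Lemma 3.1** *For every $q\ge1$ we have $\omega_q\le\kappa_q^*$.*

Proof: Let $|\mathcal Q|\le q$, let $y$ correspond to $\mathcal Q$ by (3), and put $q_1=|\mathcal Q\cap\mathcal I|$. Let $\ell$ and $u$ be the extreme eigenvalues of $S(y)$. Then (4) and (5) hold. If $y_j=1$, then $v_jv_j^T\preceq S(y)$, which gives (6). Since $S(y)-S_0(y)$ has rank at most $q_1$, at most $q_1$ eigenvalues of $S_0(y)$ are below $\ell$. They are positive, so (7) holds. ■

The upper bound uses two rounding lemmas. The first rests on the following form of the Kadison–Singer theorem of Marcus, Spielman and Srivastava [18]. For any finite family of vectors $w_j$ there are signs $\sigma_j\in\{-1,1\}$ with

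$$\Big\|\sum_j\sigma_jw_jw_j^T\Big\|\le13\,\Big\|\sum_j\|w_j\|^2w_jw_j^T\Big\|^{1/2}.\tag{8}$$

Existence, with a smaller constant, is due to Kyng, Luh and Song [14]. For rational vectors, Ezeunala and Jiang [9, Theorem 1.1] find the signs in deterministic polynomial time. We combine (8) with digit-by-digit rounding as in [17].

**Lemma 3.2** *Let $p_j\in[0,1]$ have finite binary expansions. Suppose that $\sum_jp_jw_jw_j^T\preceq4I$ and $\|w_j\|^2\le4\cdot10^{-5}$ for all $j$. Then there are $\xi_j\in\{0,1\}$ with*

$$\Big\|\sum_j(\xi_j-p_j)w_jw_j^T\Big\|\le\frac12.$$

Proof: We remove binary digits, starting with the last. Suppose that the current coefficients are multiples of $2^{-i}$, where $i\ge1$, and that the error so far is at most $1/2$. Let $\mathcal O$ index the odd multiples. These coefficients are at least $2^{-i}$, so $\sum_{j\in\mathcal O}w_jw_j^T\preceq4.5\cdot2^iI$.

Apply (8) to $\mathcal O$, and add $\sigma_j2^{-i}$ to coefficient $j\in\mathcal O$. All coefficients become multiples of $2^{-i+1}$ in $[0,1]$. The matrix sum changes in norm by at most

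$$13\cdot2^{-i}\,(4\cdot10^{-5}\cdot4.5\cdot2^i)^{1/2}<0.175\cdot2^{-i/2}.$$

These bounds sum to less than $0.43$, so the process continues until all coefficients are integers. ■

The second lemma controls only the lower end of the spectrum, but it selects few vectors. Its proof is a one-pass form of the lower barrier method of Batson, Spielman and Srivastava [5]; compare [1, 7, 16].

**Lemma 3.3** *Let $X$ be positive definite with at most $k$ eigenvalues below $\mu>0$. Let $x\in[0,1]^n$, $W=\sum_jx_jv_jv_j^T$ and $0<\epsilon<1$. There is a set $\mathcal Q_1\subseteq\{j:x_j>0\}$ such that*

$$X+\sum_{j\in\mathcal Q_1}v_jv_j^T\succeq\epsilon(X+W),\qquad|\mathcal Q_1|\le\sum_jx_j+\frac{k+\mu^{-1}\operatorname{tr}W}{1-\epsilon}.$$

Proof: Define

$$M(y)=X+\sum_jy_jv_jv_j^T-\epsilon(X+W),\qquad\Phi(y)=\sum_j\Big(y_j+y_j(1-y_j)\,v_j^TM(y)^{-1}v_j\Big).$$

We start from $y=x$, where $M=(1-\epsilon)(X+W)$. We round the fractional coordinates one at a time, keeping $M$ positive definite and never increasing $\Phi$.

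Let $0<y_j<1$ and $z=v_j^TM^{-1}v_j$. The $j$-th term of $\Phi$ is $p=y_j(1+(1-y_j)z)$, and $1-p=(1-y_j)(1-y_jz)$.

If $y_jz\ge1$, set $y_j=1$. The $j$-th term changes from $p\ge1$ to $1$, and no other term increases.

If $y_jz<1$, the choices $y_j=1$ and $y_j=0$ give positive definite matrices $M_1$ and $M_0$. With $Z=M^{-1}v_jv_j^TM^{-1}$, the Sherman–Morrison formula gives

$$M_1^{-1}=M^{-1}-\frac{1-y_j}{1+(1-y_j)z}\,Z,\qquad M_0^{-1}=M^{-1}+\frac{y_j}{1-y_jz}\,Z.$$

Hence $pM_1^{-1}+(1-p)M_0^{-1}=M^{-1}$. The two new values of $\Phi$, averaged with weights $p$ and $1-p$, therefore equal the old value. We take the smaller one.

At the end, $y$ is the indicator of a set $\mathcal Q_1$. The matrix inequality holds because $M(y)$ is positive definite, and

$$|\mathcal Q_1|=\Phi(y)\le\Phi(x)\le\sum_jx_j+\frac{\operatorname{tr}(W(X+W)^{-1})}{1-\epsilon}.$$

The trace equals $\sum_i\nu_i/(1+\nu_i)$, where the $\nu_i$ are the eigenvalues of $W^{1/2}X^{-1}W^{1/2}$. This matrix is bounded above by $W/\mu$ plus a positive semidefinite matrix of rank at most $k$. By Weyl's inequalities, the $\nu_i$ other than the $k$ largest sum to at most $\mu^{-1}\operatorname{tr}W$. Each of the $k$ largest contributes at most $1$ to the trace. ■

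We can now prove the main bound.

**Theorem 3.1** *Let $(y,\ell,u)$ satisfy (4)–(7) with $q_1+q_2=q\ge1$, and put $\omega=u/\ell$. For every $s>1$ there is an index set $\mathcal Q$ with $|\mathcal Q|<sq$ and*

$$\kappa(\mathcal Q)\le2\cdot10^9\Big(\frac{s}{s-1}\Big)^4\max\Big\{\omega^2,\frac{\omega^3}{s}\Big\}.$$

Proof: Write $S=S(y)$ and $S_0=S_0(y)$, and set

$$\epsilon=\frac{s-1}{6s},\qquad L=\frac{10^5\,\omega}{\epsilon},\qquad\delta=\min\Big\{1,\frac{\epsilon^2s}{2\omega}\Big\}.\tag{9}$$

We first reduce the support of $y$ until the largest eigenvalue stays bounded even if every remaining vector receives full weight. We then select within this support.

*Reducing the support.* Let $\mathcal F=\{j:0<y_j<1/L\}$. For $j\in\mathcal F$, let $p_j\le1$ be the power of two in $[Ly_j,2Ly_j)$, and let $c_j=y_j/p_j\le1/L$. Form the vector with four blocks

$$w_j=\Big(\frac{v_j}{\sqrt{2Lu}},\ \ \sqrt{c_j}\,S^{-1/2}v_j,\ \ \chi_j\sqrt{c_j}\,(S_0+\epsilon\ell I)^{-1/2}v_j,\ \ (1-\chi_j)\sqrt{c_j/q}\Big),\tag{10}$$

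where $\chi$ is the indicator of $\mathcal D$. By (5) and (6), each block has squared norm at most $\omega/(\epsilon L)=10^{-5}$. By (4) and (5), each of the four diagonal blocks of $\sum_{j\in\mathcal F}p_jw_jw_j^T$ is at most $I$. The whole matrix is positive semidefinite, so it is at most $4I$. Lemma 3.2 therefore provides $\xi_j\in\{0,1\}$ for $j\in\mathcal F$.

Put $\tilde y_j=c_j\xi_j$ for $j\in\mathcal F$, so that $\tilde y_j-y_j=c_j(\xi_j-p_j)$. For $j\notin\mathcal F$, put $\tilde y_j=y_j$ and $\xi_j=\lceil y_j\rceil\le Ly_j$. Then $\tilde y\le\xi$, and the four diagonal blocks of the error in Lemma 3.2 give

$$S(\xi)\preceq2LS+LuI\preceq3LuI,\tag{11}$$

$$S(\tilde y)\succeq\tfrac12S,\qquad S_0(\tilde y)\succeq\tfrac12(S_0-\epsilon\ell I),\qquad\sum_{j\in\mathcal I}\tilde y_j\le2q.\tag{12}$$

*Selecting the indices.* Let $k$ be the number of eigenvalues of $S_0$ below $2\epsilon\ell$. By (7), $k\le q_1/(1-2\epsilon)$. By (12), the positive definite matrix $X=S_0(\tilde y)$ has at most $k$ eigenvalues below $\mu=\epsilon\ell/2$.

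Apply Lemma 3.3 with $x_j=\delta\tilde y_j$ on $\mathcal I$ and $x_j=0$ on $\mathcal D$. By (6) and (12), $\sum_jx_j\le2\delta q$ and $\operatorname{tr}W\le2\delta qu$. Let $\mathcal Q_1$ be the resulting set, and put

$$\mathcal Q_2=\{j\in\mathcal D:\xi_j=0\},\qquad\mathcal Q=\mathcal Q_1\cup\mathcal Q_2.$$

*The size of $\mathcal Q$.* Every $j\in\mathcal Q_2$ has $y_j<1/L\le\epsilon$, so (4) gives $|\mathcal Q_2|\le q_2/(1-\epsilon)$. Since $\epsilon<1/6$ and $\omega\ge1$,

$$\begin{aligned}|\mathcal Q|&\le\frac{q_2}{1-\epsilon}+\frac{q_1}{(1-\epsilon)(1-2\epsilon)}+2\delta q+\frac{4\delta\omega q}{\epsilon(1-\epsilon)}\\&\le\frac{q}{1-3\epsilon}+\frac{6\delta\omega q}{\epsilon}\le q\Big(\frac{2s}{s+1}+\frac{s-1}{2}\Big)<sq.\end{aligned}$$

*The condition number.* Let $\hat y$ correspond to $\mathcal Q$ by (3). Since $\hat y\le\xi$, inequality (11) gives $S(\hat y)\preceq3LuI$. Since $\hat y_j=\xi_j\ge\tilde y_j$ on $\mathcal D$,

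$$S(\hat y)\succeq X+\sum_{j\in\mathcal Q_1}v_jv_j^T\succeq\epsilon(X+W)\succeq\epsilon\delta\,S(\tilde y)\succeq\tfrac12\epsilon\delta\ell\,I.$$

Thus

$$\kappa(\mathcal Q)\le\frac{6L\omega}{\epsilon\delta}=6\cdot10^5\max\Big\{\frac{\omega^2}{\epsilon^2},\frac{2\omega^3}{\epsilon^4s}\Big\}.$$

Substituting the value of $\epsilon$ gives the stated bound. ■

### 3.3 Computing the Index Set

The preceding proof describes an algorithm.

**Algorithm 3.1** *Selection of the index set*

1. Find $(y,\ell,u)$ satisfying (4)–(7) with $u/\ell\le2\omega_q$, and define $\epsilon,L,\delta$ by (9).
2. Apply Lemma 3.2 to the vectors (10) to obtain $\xi$ and $\tilde y$.
3. Apply Lemma 3.3 to $S_0(\tilde y)$ and the weights $\delta\tilde y_j$, $j\in\mathcal I$, to obtain $\mathcal Q_1$.
4. Return $\mathcal Q=\mathcal Q_1\cup\{j\in\mathcal D:\xi_j=0\}$.

**Theorem 3.2** *There is an absolute constant $C$ with the following property. For rational $A,G,H$, an integer $1\le q\le n$ and a rational $s>1$, one can compute in deterministic polynomial time a set $\mathcal Q$ with $|\mathcal Q|<sq$ and*

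$$\kappa(\mathcal Q)\le C\Big(\frac{s}{s-1}\Big)^4\max\Big\{\omega_q^2,\frac{\omega_q^3}{s}\Big\}\le C\Big(\frac{s}{s-1}\Big)^4\max\Big\{(\kappa_q^*)^2,\frac{(\kappa_q^*)^3}{s}\Big\}.\tag{13}$$

Proof: The bounds follow from Theorem 3.1 and Lemma 3.1, so it remains to implement the algorithm.

We first make $B$ and the $v_j$ rational. A square-root-free Cholesky factorization of $Y$ yields a rational matrix $U$ with $\frac12I\preceq UYU^T\preceq I$. Normalize by $U$ in place of $Y^{-1/2}$, and round each nonzero $|G_{jj}-H_{jj}|$ down to a power of four. Each $\|v_j\|^2$ and each eigenvalue of $S(y)$ and $S_0(y)$ is multiplied by a number in $[1/8,1]$. Hence $\omega_q$ and every $\kappa(\mathcal Q)$ change by a factor of at most $8$, which we absorb in $C$.

In Step 1, enumerate $q_1$ and a cutoff $\tau\in\{0,\|v_1\|^2,\dots,\|v_n\|^2\}$. Replace (6) by the linear conditions that $u\ge\tau$ and that $y_j=0$ when $\|v_j\|^2>\tau$. The left side of (7) equals $\max_{0\preceq Z\preceq I}\operatorname{tr}(Z(\ell I-S_0(y)))$, so all constraints are now convex.

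The least feasible $u$ is therefore a convex function of $y$, and the largest feasible $\ell$ is a concave one, on an explicit rational polytope. Both can be evaluated to any precision from eigenvalues. Both lie between $\lambda_{\min}(B)$ and $\lambda_{\max}(S(\mathbf 1))$. Changing each $y_j$ by at most $\eta$ changes them by a relative amount of at most $\eta\sum_j\|v_j\|^2/\lambda_{\min}(B)$. Polynomially many bits thus suffice, and bisection on $u/\ell$ with the ellipsoid method [11] carries out Step 1.

Step 2 makes one call to the algorithm of [9] for each of polynomially many binary digits. The margin between $0.43$ and $1/2$ in Lemma 3.2 allows us to use rational approximations of the vectors (10) with polynomially many bits. Step 3 requires $O(n)$ inversions of rational matrices of polynomial bit length. ■

The next result compares the new rule with (2) at the same number of corrections.

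**Corollary 3.1** *For rational data and $1\le q<n$, one can compute in polynomial time a set $\mathcal Q$ with $|\mathcal Q|\le q$ that satisfies (2) for every split $q=q_1+q_2$, and also*

$$\kappa(\mathcal Q)\le C\min_{1\le r\le q}\Big(\frac{q+1}{q+1-r}\Big)^4(\kappa_r^*)^3,$$

*where $r$ ranges over integers. In particular, $\kappa(\mathcal Q)\le C(q+1)^4(\kappa_q^*)^3$ and $\kappa(\mathcal Q)\le16C(\kappa^*_{\lceil q/2\rceil})^3$.*

Proof: For each $r$, apply Theorem 3.2 with $r$ in place of $q$ and $s=(q+1)/r$. Each resulting set has fewer than $q+1$ elements. Return the best of these sets and of the $q+1$ sets given by the ratio rule. ■

In the example of Section 2, the choice $r=1$ gives $\kappa(\mathcal Q)\le16C$ for all $\tau$ and $q$.

## 4 Sharpness Results

We show that (13) is optimal for $s\ge2$, up to an absolute factor. NP-hardness for several condition number criteria in ordinary column selection is proved in [12]. Here we need a cubic gap that persists when the budget is multiplied by $s$.

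### 4.1 Two Building Blocks

A *family* consists of rational vectors $z_1,\dots,z_J\in\Re^d$ with $\|z_j\|^2\le2$, together with a perfect square $N\ge1$. It is *balanced* if some $x\in[0,1]^J$ satisfies

$$\sum_jx_j=N,\qquad\sum_jx_jz_j=0,\qquad\sum_jx_jz_jz_j^T\preceq3I.\tag{14}$$

It is *integrally balanced* if $x$ can be taken in $\{0,1\}^J$. It is *$T$-separable* if, for every $t\in[1,T]$ and every set $\mathcal J$ of at most $tN$ indices, there is a vector $w$ with

$$z_j^Tw=1\quad(j\in\mathcal J),\qquad\|w\|^2\le128\,tN.\tag{15}$$

We use the hardness of Label Cover, which follows from the PCP theorem and parallel repetition [19]; see [10] for the regular form. An instance is a bipartite graph, regular on each side, with a map $\pi_f:\Sigma\to\Sigma$ for each edge $f=(v,v')$. A labeling $a$ of the vertices satisfies $f$ if $\pi_f(a_v)=a_{v'}$. For every $\eta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\eta$ of the edges. Encoding labelings as cancelling vectors goes back to Arora, Babai, Stern and Sweedyk [3].

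**Lemma 4.1** *Fix $T\ge1$.*

*(a) Some family is both balanced and $T$-separable.*

*(b) It is NP-hard to distinguish integrally balanced families from $T$-separable ones.*

Proof: (a) Take $N=1$, $J=d=\lceil2T\rceil$, $z_j=e_j-\mathbf 1/J$ and $x_j=1/J$. Then (14) holds. If $|\mathcal J|=r\le t$, let $w$ equal $1$ on $\mathcal J$ and $-r/(J-r)$ elsewhere. Then $z_j^Tw=1$ on $\mathcal J$ and $\|w\|^2\le2t$.

(b) Take a Label Cover instance with $\eta=(32T)^{-2}$. The satisfiable fraction is unchanged if every vertex on one side is replaced by the same number of copies, or if we take disjoint copies of the instance. We may therefore assume that the graph is $\Delta$-regular on $N$ vertices, with $\Delta$ and $N$ perfect squares.

For a left vertex $v$, a right vertex $v'$ and a label $a$, define

$$z_{v,a}=\Big(\Delta^{-1/2}\sum_{f\ni v}e_{f,\pi_f(a)},\ \ e_v-\frac{\mathbf 1}{N}\Big),\qquad z_{v',a}=\Big(-\Delta^{-1/2}\sum_{f\ni v'}e_{f,a},\ \ e_{v'}-\frac{\mathbf 1}{N}\Big).$$

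The first block is indexed by pairs of an edge and a label, and the second by vertices.

A labeling that satisfies all edges selects $N$ vectors with sum zero. Their Gram matrix is $(I-\Gamma/\Delta)+(I-\mathbf 1\mathbf 1^T/N)\preceq3I$, where $\Gamma$ is the adjacency matrix. The family is then integrally balanced.

Now suppose that no labeling satisfies more than a fraction $\eta$ of the edges. Let $|\mathcal J|\le tN$ with $1\le t\le T$. We claim that every real vector $b$ supported on $\mathcal J$ satisfies

$$\Big(\sum_jb_j\Big)^2\le128\,tN\,\Big\|\sum_jb_jz_j\Big\|^2.\tag{16}$$

By scaling we may assume that $\sum_jb_j=N$. For each vertex $v$, put $\beta_v=\sum_ab_{v,a}$ and $\mathcal L_v=\{a:(v,a)\in\mathcal J\}$. The second block of $\sum_jb_jz_j$ is $\beta-\mathbf 1$. If more than $N/16$ vertices have $\beta_v<1/2$, its squared norm is at least $N/64$, and (16) follows.

Otherwise, call $v$ good if $\beta_v\ge1/2$ and $|\mathcal L_v|\le16t$. At most $N/8$ vertices are not good, and they meet at most a quarter of the $\Delta N/2$ edges.

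Label each good vertex independently and uniformly from $\mathcal L_v$. An edge $f=(v,v')$ with good ends and $\pi_f(\mathcal L_v)\cap\mathcal L_{v'}\ne\emptyset$ is satisfied with probability at least $(16t)^{-2}$. Such edges therefore form a fraction of at most $\eta(16t)^2\le1/4$.

At least $\Delta N/4$ edges remain. On each of them, the two ends contribute to disjoint sets of at most $16t$ coordinates. By the Cauchy–Schwarz inequality, each end contributes at least $1/(64t\Delta)$ to the squared norm. The total is at least $N/(128t)$, which proves (16).

By (16), the map $\sum_{j\in\mathcal J}b_jz_j\mapsto\sum_{j\in\mathcal J}b_j$ is a well-defined linear functional of squared norm at most $128tN$. The vector representing it satisfies (15). ■

The next lemma spreads a vector over many coordinates, so that losing a few of them does little harm. Its proof is a standard fourth moment argument.

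**Lemma 4.2** *In time polynomial in $d$ one can construct a rational $P\times d$ matrix $E$ with $E^TE=I$ and the following property. For every $w\in\Re^d$ and every set of at most $P/12$ coordinates, some $g\in\Re^P$ vanishes on that set and satisfies $E^Tg=w$ and $\|g\|^2\le2\|w\|^2$.*

Proof: By [2], there is an explicit list of polynomially many vectors in $\{-1,1\}^d$ whose coordinates are unbiased and four-wise independent under the uniform distribution. Its length $P$ is a power of two, and by repeating the list we may take it to be a power of four. Divide these vectors by $\sqrt P$ and use them as the rows of $E$.

Then $E^TE=I$ and $\sum_i(Ew)_i^4\le3\|w\|^4/P$ for all $w$. By the Cauchy–Schwarz inequality, any set of at most $P/12$ coordinates carries at most half of $\|Ew\|^2$. If $E_0$ is $E$ with those rows set to zero, then $E_0^TE_0\succeq\frac12I$. Take $g=E_0(E_0^TE_0)^{-1}w$. ■

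### 4.2 The Lower Bound

The construction uses a family at two levels. The lower level must raise many small eigenvalues, and the upper level relies on those directions to raise one more. For a separable family each level loses a factor, and the two losses multiply.

**Lemma 4.3** *Fix a perfect square $k\ge1$ and a rational $s\ge1$, and let $T=k^3+24s$. From any family one can construct in polynomial time rational $A,G,H$, with $G_{jj}>H_{jj}>0$ for all $j$, and an integer $q$, with these properties.*

*(i) If the family is balanced, then $\omega_q\le42k$. If it is integrally balanced, then $\kappa_q^*\le42k$.*

*(ii) If the family is $T$-separable, then $\kappa^*_{sq}\ge2^{-21}\max\{k^2,k^3/s\}$.*

Proof: Assume first that $s\le k$.

*Construction.* Take $E$ from Lemma 4.2, and put $q=(P+1)N$, $\sigma=(kN)^{-1/2}$ and $\theta=k^{-3}$. Write vectors in $\Re^m$ as

$$h=(\alpha,\beta,\beta',g,\zeta_1,\dots,\zeta_P),\qquad\alpha,\beta,\beta'\in\Re,\quad g\in\Re^P,\quad\zeta_i\in\Re^d.$$

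Define a diagonal matrix $X_0$ and *main columns* $a_{ij}$, for $0\le i\le P$ and $1\le j\le J$, by

$$h^TX_0h=\beta^2+\beta'^2+\frac1k\sum_{i=1}^P\|\zeta_i\|^2,$$

$$a_{0j}^Th=\sigma\alpha+\frac{\beta}{\sqrt N}+z_j^TE^Tg,\qquad a_{ij}^Th=\sigma g_i+z_j^T\zeta_i\quad(i\ge1).$$

Note that $\|a_{ij}\|^2\le4$. Let $\Lambda=4(P+1)J$ and $R=\lceil sq\Lambda/\theta\rceil$. Each main column has new weight $1$ and old weight $\theta/\Lambda$. The other columns of $A$ are $R$ copies of each coordinate vector $e_r$, with new weight $\Lambda/R$ and old weight $((X_0)_{rr}+\theta)/R$.

Then $A$ has rank $m$ and

$$\Lambda I\preceq AGA^T\preceq2\Lambda I.\tag{17}$$

For $|\mathcal Q|\le sq$ we have

$$AKA^T=X_0+\sum_{(i,j)\in\mathcal Q}a_{ij}a_{ij}^T+\Theta,\qquad0\preceq\Theta\preceq3\theta I.\tag{18}$$

Indeed, $\Theta$ is the sum of $\theta I$, the terms of the unselected main columns, and the increments of the selected coordinate columns. Each of these has norm at most $\theta$.

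*Proof of (i).* Let $x$ satisfy (14). Give $y$ the value $x_j$ on each $a_{ij}$ and $0$ on the coordinate columns. Then (4) holds with $q_1=q$. Put $\psi(w)=\sum_jx_j(z_j^Tw)^2$, which lies in $[0,3\|w\|^2]$. Since $\sum_jx_jz_j=0$,

$$h^T\Big(X_0+\sum_{i,j}x_ja_{ij}a_{ij}^T\Big)h=h^TX_0h+\Big(\frac{\alpha}{\sqrt k}+\beta\Big)^2+\frac{\|g\|^2}{k}+\psi(E^Tg)+\sum_{i=1}^P\psi(\zeta_i).\tag{19}$$

We have $\beta^2+(\alpha/\sqrt k+\beta)^2\ge(\alpha^2/k+\beta^2)/3$, so (19) lies between $\|h\|^2/(3k)$ and $4\|h\|^2$.

As in (18), $Y^{1/2}S(y)Y^{1/2}$ exceeds the matrix in (19) by a positive semidefinite matrix of norm at most $3\theta\le3$. By (17), constraint (5) holds with $\ell=1/(6k\Lambda)$ and $u=7/\Lambda$.

The vectors $v_j$ of the main columns have squared norm at most $4/\Lambda$, which gives (6). Only $P+1\le q$ eigenvalues of $X_0$ are below $1/k$, and $AHA^T\succeq X_0$. By (17), at most $q$ eigenvalues of $S_0(y)=B$ are below $\ell$, which gives (7).

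Hence $\omega_q\le42k$. If $x$ is integral, then $y$ represents a set $\mathcal Q$ of size $q$ with $\kappa(\mathcal Q)\le42k$.

*Proof of (ii).* Let $|\mathcal Q|\le sq$. Let $\mathcal J_i$ be the set of $j$ for which $a_{ij}$ is selected, and put $t=\max\{1,|\mathcal J_0|/N\}$. Testing (18) on the coordinates $\beta$ and $\beta'$ gives

$$\lambda_{\max}(AKA^T)\ge t,\qquad\lambda_{\min}(AKA^T)\le4.$$

If $t>T$, then (17) gives $\kappa(\mathcal Q)\ge k^3/8$. Assume now that $t\le T$. We construct a vector $h$ orthogonal to all selected main columns.

Call $i\ge1$ heavy if $|\mathcal J_i|>24sN$. Since $|\mathcal Q|\le2sPN$, at most $P/12$ indices are heavy. Let $w_0$ satisfy (15) for $\mathcal J_0$. By Lemma 4.2, there is a vector $g$ that vanishes on the heavy indices, with

$$E^Tg=-\sigma w_0,\qquad\|g\|^2\le256\,t/k.$$

For heavy $i$, set $\zeta_i=0$. For every other $i\ge1$, let $w_i$ satisfy (15) for $\mathcal J_i$ with $24s$ in place of $t$, and set $\zeta_i=-\sigma g_iw_i$. Then $\|\zeta_i\|^2\le3072\,s\,g_i^2/k$. Finally, take $\alpha=1$ and $\beta=\beta'=0$.

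Every selected main column is orthogonal to $h$, and $\|h\|\ge1$. By (18),

$$\lambda_{\min}(AKA^T)\le\frac1k\cdot\frac{3072\,s}{k}\cdot\frac{256\,t}{k}+\frac{3}{k^3}\le\frac{2^{20}st}{k^3}.$$

Together with $\lambda_{\max}(AKA^T)\ge t$ and (17), this gives $\kappa(\mathcal Q)\ge2^{-21}k^3/s$.

*The case $s>k$.* Delete the coordinates $\zeta_i$ and the columns $a_{ij}$ with $i\ge1$. Take $q=N$ and $h^TX_0h=\beta^2+\beta'^2+\|g\|^2/k$, and define the weights as before.

The quadratic form (19) is the previous one with the $\zeta_i$ terms omitted, and $X_0$ has just one eigenvalue below $1/k$. The proof of (i) therefore applies. In (ii), the case $t>T$ is unchanged. For $t\le T$, take $\alpha=1$, $\beta=\beta'=0$ and $g=-\sigma Ew_0$. This gives $\lambda_{\min}(AKA^T)\le131t/k^2$, and hence $\kappa(\mathcal Q)\ge k^2/262$. ■

**Theorem 4.1** *Fix a rational $s\ge1$ and a perfect square $k>2^{27}$, and put $\Omega=2^{-21}\max\{k^2,k^3/s\}$.*

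*(a) There are $A,G,H$ and $q$ with $\omega_q\le42k$ and $\kappa^*_{sq}\ge\Omega$.*

*(b) Given rational $A,G,H$ and $q$, it is NP-hard to distinguish the case $\kappa_q^*\le42k$ from the case $\kappa^*_{sq}\ge\Omega$.*

*Both statements hold even when every weight increases.*

Proof: Apply Lemma 4.3 to the families in the two parts of Lemma 4.1. The condition on $k$ ensures that $\Omega>42k$. ■

For $s\ge2$ the factor $(s/(s-1))^4$ is at most $16$. Part (a) then shows, with no complexity assumption, that the dependence of (13) on $\omega_q$ and $s$ is sharp up to an absolute factor. Part (b) shows the same for its dependence on $\kappa_q^*$ and $s$ among all polynomial time rules, unless P = NP. In particular, for fixed $s$, a polynomial time rule with $|\mathcal Q|\le sq$ and $\kappa(\mathcal Q)=O((\kappa_q^*)^c)$ for some $c<3$ would decide the problem in (b) for large $k$.

## 5 Final Remarks

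For the class (1) and a budget enlarged by a fixed factor greater than one, the best exponent of the optimal condition number that a polynomial time rule can guarantee is three, unless P = NP. Allowing the factor to grow to order $\kappa_q^*$ lowers the exponent to two.

These results are theoretical, and we have made no numerical tests. The constants are large, and Algorithm 3.1 costs more than a new Cholesky factorization. A cheap rule with a similar guarantee would be of practical interest. We also do not know the correct dependence on $s/(s-1)$ as $s$ tends to $1$. In particular, we have not shown that the factor $(q+1)^4$ in Corollary 3.1 is needed.
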